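# Approximate Projection onto the Positive Semidefinite Cone Without Loss of Range Finder Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized range finder returns an orthonormal basis $Q$ with a small residual $(I-QQ^\top)X$. We ask how much of this accuracy must be lost when $Q$ is used to project an indefinite symmetric matrix $X$ onto the Positive Semidefinite (PSD) cone, and show that none need be. From the single product $XQ$ we construct a PSD matrix, of rank at most that of $Q$, whose distance to the exact projection is at most the norm of the residual. This holds for every $Q$ and in every unitarily invariant norm, and it has an analogue for shifted range finders. The constant one is optimal. The proof rests on a new perturbation inequality for the PSD projection. We also characterize the scalar functions that admit a dimension-free spectral norm bound of this kind. They include every Lipschitz function.

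## 1 Introduction

Computing the PSD projection $X_+$ of a symmetric $n\times n$ matrix dominates the cost of many first-order methods for semidefinite programming. Jones and Anderson [1] reduce this cost with the randomized range finder [2]. They compute a basis $Q$, set $P=QQ^\top$, and return $(PXP)_+$. Their second algorithm obtains $Q$ from a shifted matrix $X+\alpha I$. In both cases they bound the projection error by the range finder's residual. The bound loses a factor $\sqrt2$ in the Frobenius norm. In the spectral norm it loses either a factor $1+\sqrt n$, or a logarithmic factor together with an additive term.

These losses come from general perturbation theory. The map $X\mapsto X_+$ has no dimension-free Lipschitz constant in the spectral norm [3] or the nuclear norm [4]. The sharp estimates of Aleksandrov and Peller [5] reduce the spectral norm loss to the logarithm of the rank, or to a double logarithm of the reciprocal relative residual. In the Schatten $p$-norm, [6] gives a loss of order $p^2/(p-1)$. The guarantees for approximate projection proved in [7, 8] are in the Frobenius norm.

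More is known when $X$ is itself PSD. The Nyström approximation then has error at most the residual in every unitarily invariant norm [9, Lemma 5.2], and its accuracy transfers through operator monotone functions [10] (see also [11]). Nyström methods for indefinite matrices [12, 13] aim at $X$ rather than $X_+$.

We therefore ask: *given only $Q$ and $XQ$, can the PSD projection of an indefinite matrix be approximated with error no larger than the residual?* Theorem 2 shows that it can. One projects $PX+XP-PXP$ instead of $PXP$, which needs no further products with $X$. This matrix is the familiar tangent space projection of low-rank approximation [14]; what is new is the bound on its positive part.

The main tool, Theorem 1, applies to any pair of symmetric matrices. Its closest relative that we know is the inequality $\||X|-|Y|\|^2\le2\|X+Y\|\,\|X-Y\|$ [15, Section X.2]. Our inequality involves $X$ and $Y$ only through their positive parts on the range of the perturbation.

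Theorem 3 then determines all functions $f$ for which the spectral norm error in $f(X)$ is bounded by a constant times the residual. In particular, it gives dimension-free bounds for the two unmodified algorithms of [1]. Earlier compression estimates for non-smooth functions [16] involve a fractional power of the off-diagonal block $PX(I-P)$.

## 2 Notation

We write $\mathbb S_n$ for the real symmetric $n\times n$ matrices and $\preceq$ for the PSD order. Scalar functions act on $\mathbb S_n$ through the eigenvalues. In particular $X_\pm=(|X|\pm X)/2$, so that $X=X_+-X_-$ and $X_+X_-=0$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$.

As in [1], $\|\cdot\|_p$ is the Schatten $p$-norm, so $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ the spectral norm. An unsubscripted $\|\cdot\|$ is an arbitrary unitarily invariant norm. It depends only on the nonzero singular values, so we also apply it to larger matrices of rank at most $n$. The symbol $\oplus$ denotes a block diagonal sum.

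Throughout, $Q\in\mathbb R^{n\times r}$ has orthonormal columns, $P=QQ^\top$ and $P_\perp=I-P$. The published results used in the proofs are stated in the Appendix.

## 3 Projecting onto the PSD Cone from a Subspace

Both algorithms of [1] output the positive part of the *compression* $\hat X:=PXP$. No analysis can give this output a constant of one.

**Counterexample 1.** Let $Q=e_1$ and $X=\begin{bmatrix}a&1\\1&1/a\end{bmatrix}$ with $a>0$. Then $X$ is PSD and
$$X_+-\hat X_+=\begin{bmatrix}0&1\\1&1/a\end{bmatrix},\qquad \|P_\perp X\|_p=\sqrt{1+a^{-2}}.$$
The ratio of error to residual tends to $2^{1/p}$ as $a\to\infty$. For $p=\infty$ and $a=\sqrt2$ it equals $2/\sqrt3$.

The compression discards the block $P_\perp XP$, although this block is known once $XQ$ is. If we keep it, the remaining perturbation acts only on the range of $P_\perp$, where $X$ is small. We first derive a bound that can exploit this.

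### 3.1 A Localized Perturbation Bound

**Theorem 1.** Let $X,Y\in\mathbb S_n$ and $D=X-Y$. In every unitarily invariant norm,
$$\|X_+-Y_+\|\le\left\|X_+^{1/2}D_+^{1/2}\ \oplus\ Y_+^{1/2}D_-^{1/2}\right\|. \tag{1}$$

*Proof.* Put $E=X_+-Y_+$. Since $D_+-D_-=X_+-X_--Y_++Y_-$, we may define
$$S:=X_++Y_-+D_-=Y_++X_-+D_+ . \tag{2}$$
All six summands are PSD, so they vanish on the kernel of $S$. After restricting to the range of $S$, we may assume that $S$ is positive definite.

The second expression in (2) gives $X_+S=X_+Y_++X_+D_+$. The first gives $SY_+=X_+Y_++D_-Y_+$. Subtracting,
$$X_+S-SY_+=X_+D_+-D_-Y_+=FKG^\top, \tag{3}$$
where
$$F=\begin{bmatrix}X_+^{1/2}&D_-^{1/2}\end{bmatrix},\qquad G=\begin{bmatrix}D_+^{1/2}&Y_+^{1/2}\end{bmatrix},\qquad K=X_+^{1/2}D_+^{1/2}\oplus\left(-D_-^{1/2}Y_+^{1/2}\right).$$
By (2), $FF^\top=X_++D_-\preceq S$ and $GG^\top=D_++Y_+\preceq S$. Thus $S^{-1/2}F$ and $S^{-1/2}G$ have spectral norm at most one.

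Adding (3) to its transpose gives
$$SE+ES=FKG^\top+GK^\top F^\top.$$
We apply Lemma 2(a) with $Z=S^{-1/2}ES^{-1/2}$ and obtain
$$2\|E\|\le\|S^{-1/2}(SE+ES)S^{-1/2}\|\le2\|(S^{-1/2}F)K(S^{-1/2}G)^\top\|\le2\|K\|.$$
Finally, $K$ has the same singular values as the matrix on the right of (1). ∎

Equality holds in (1) when $Y=0$, so its constant cannot be improved in any norm.

### 3.2 A Completed Randomized PSD Projection

Fix a shift $\alpha\ge0$. The choices $\alpha=0$ and $\alpha=|\lambda_{\min}(X)|$ correspond to the two algorithms of [1]. We define the *completion* of $X$ by
$$\check X:=X-P_\perp(X+\alpha I)P_\perp=PX+XP-PXP-\alpha P_\perp . \tag{4}$$
It agrees with $X$ on every block determined by $XQ$, and has $-\alpha I$ in place of the unseen block. Algorithm 1 computes its positive part.

---

**Algorithm 1: Completed Randomized PSD Projection**

**Input:** $X\in\mathbb S_n$, rank $k$, oversampling $l$, power parameter $q$, shift $\alpha\ge0$.
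**Output:** $\check X_+$ in factored form.

1. $Q=\texttt{orth}\big((X+\alpha I)^{2q+1}\Omega\big)$, with $\Omega\in\mathbb R^{n\times(k+l)}$ standard Gaussian.
2. $Z=XQ$ and $A=Q^\top Z$.
3. $W=\texttt{orth}(Z-QA)$ and $T=W^\top Z$.
4. Compute the eigen-decomposition of $M=\begin{bmatrix}A&T^\top\\T&-\alpha I\end{bmatrix}$.
5. Return $[Q\ W]\,M_+\,[Q\ W]^\top$.

---

Here $\texttt{orth}$ returns an orthonormal basis of the range. The algorithm uses the same products with $X$ as those of [1]. Its remaining work is $\mathcal O(nr^2)$, where $r\le k+l$. Lemma 1 and Theorem 2 below hold for every $Q$, however it is obtained.

**Lemma 1.** Lines 2–5 return $\check X_+$, and $\operatorname{rank}\check X_+\le r$.

*Proof.* Since $Z-QA=P_\perp XQ$, we have $W^\top Q=0$ and $P_\perp XQ=WT$. In an orthonormal basis extending $[Q\ W]$, the matrix $\check X$ is therefore $M\oplus(-\alpha I)$, whose positive part is $M_+\oplus0$. The quadratic form of $\check X$ is nonpositive on the range of $P_\perp$, which has codimension $r$. Hence $\check X$ has at most $r$ positive eigenvalues. ∎

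**Theorem 2.** Let $X\in\mathbb S_n$ and $\alpha\ge0$. Put $B=X+\alpha I$, $R=P_\perp B$ and $D=P_\perp BP_\perp$. In every unitarily invariant norm,
$$\|X_+-\check X_+\|\le\sqrt{\|D\|\,\frac{\|D\|+\|R\|}{2}}\le\|R\|. \tag{5}$$
If $B$ is PSD, then also
$$\|X_+-\check X_+\|\le\sqrt{\|D\|\,\|P_\perp X_+P_\perp\|}\le\|D\|. \tag{6}$$

*Proof.* We first bound both positive parts on the range of $P_\perp$. For any $N\in\mathbb S_n$ we have $(P_\perp|N|P_\perp)^2\preceq P_\perp N^2P_\perp$. By Lemma 2(d),
$$P_\perp N_+P_\perp\preceq\tfrac12\left(P_\perp NP_\perp+(P_\perp N^2P_\perp)^{1/2}\right). \tag{7}$$
Let $H=(P_\perp B^2P_\perp)^{1/2}$, so that $\|H\|=\|R\|$. The matrices $X$ and $B$ have the same eigenvectors and $\alpha\ge0$, so $X_+\preceq B_+$. Taking $N=B$ in (7) gives
$$P_\perp X_+P_\perp\preceq\tfrac12(D+H). \tag{8}$$
Next take $N=\check X+\alpha I=B-D$. Then $\check X_+\preceq N_+$ and $NP_\perp=PBP_\perp$. It follows that $P_\perp NP_\perp=0$ and $P_\perp N^2P_\perp=P_\perp BPBP_\perp\preceq H^2$. By (7) and Lemma 2(d),
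$$P_\perp\check X_+P_\perp\preceq\tfrac12H. \tag{9}$$

Let $\Pi_+$ and $\Pi_-$ be the orthogonal projections onto the ranges of $D_+$ and $D_-$. These ranges are mutually orthogonal and lie in the range of $P_\perp$. Since $X-\check X=D$, Theorem 1 and Lemma 2(b) give
$$\begin{aligned}\|X_+-\check X_+\|^2&\le\left\|\big(X_+^{1/2}\Pi_+\oplus\check X_+^{1/2}\Pi_-\big)\big(D_+^{1/2}\oplus D_-^{1/2}\big)\right\|^2\\&\le\left\|\Pi_+X_+\Pi_++\Pi_-\check X_+\Pi_-\right\|\,\|D\|.\end{aligned} \tag{10}$$
In the last line, orthogonality of the ranges allowed us to replace direct sums by sums. By (8) and (9),
$$0\preceq\Pi_+X_+\Pi_++\Pi_-\check X_+\Pi_-\preceq\tfrac12\left(D_++\Pi_+H\Pi_++\Pi_-H\Pi_-\right).$$
By Lemma 2(c), the right side has norm at most $(\|D\|+\|R\|)/2$. As $\|D\|=\|RP_\perp\|\le\|R\|$, this proves (5).

If $B$ is PSD, then $\Pi_-=0$, and (10) gives the first inequality of (6). The second follows from $X_+\preceq B$. ∎

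Inequality (5) holds for every $\alpha\ge0$, so the smallest eigenvalue of $X$ need not be known exactly. The first bound in (6) vanishes once the range of $Q$ contains that of $X_+$, however large the shifted residual remains. We next show that the constant in (5) is optimal.

**Proposition 1.** Fix a unitarily invariant norm, $\alpha\ge0$, and $Q$ with $r<n$. If a map $\Phi$ satisfies $\|X_+-\Phi(XQ)\|\le c\,\|P_\perp(X+\alpha I)\|$ for all $X\in\mathbb S_n$, then $c\ge1$.

*Proof.* Let $v$ be a unit vector with $Q^\top v=0$, and let $X=tvv^\top$ with $t>0$. Then $\|tvv^\top-\Phi(0)\|\le c\,\|tvv^\top+\alpha P_\perp\|$. Divide by $t$ and let $t\to\infty$. ∎

By Theorem 2, every expectation or tail bound for a range finder is also a bound for the PSD projection. For Gaussian test matrices we obtain the following.

**Corollary 1.** Let $k,l\ge2$ and $k+l\le n$. The output of Algorithm 1 satisfies
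$$\mathbb E\|X_+-\check X_+\|_\infty\le\left(1+\sqrt{\frac k{l-1}}+\frac{e\sqrt{k+l}}{l}\sqrt{n-k}\right)^{\frac1{2q+1}}\sigma_{k+1}(X+\alpha I). \tag{11}$$
If $q=0$, then also
$$\mathbb E\|X_+-\check X_+\|_2\le\sqrt{\Big(1+\frac k{l-1}\Big)\sum_{j>k}\sigma_j(X+\alpha I)^2}. \tag{12}$$

*Proof.* Take expectations in (5) and apply Theorem 4 of the Appendix. ∎

These are the bounds of [1, Corollary 1 and Proposition 2] with the factors $1+\sqrt n$ and $\sqrt2$ removed, and with no logarithmic or additive term.

### 3.3 Other Spectral Functions

In this subsection $\alpha=0$, so $\check X=PX+XP-PXP$. The freedom to shift in Theorem 2 shows that this one matrix serves for many functions at once.

**Corollary 2.** Suppose that
$$f(x)=f(0)+\gamma x+\int_{[0,\infty)}(x-t)_+\,d\mu_1(t)+\int_{[0,\infty)}(-x-t)_+\,d\mu_2(t),$$
where $\mu_1,\mu_2$ are signed measures with finite total variations $|\mu_1|,|\mu_2|$. In every unitarily invariant norm,
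$$\|f(X)-f(\check X)\|\le\big(|\gamma|+|\mu_1|+|\mu_2|\big)\,\|P_\perp X\|.$$

*Proof.* The completion of $\pm X-tI$ with shift $t$ is $\pm\check X-tI$, and the corresponding residual is $\pm P_\perp X$. Apply Theorem 2 under each integral. For the linear term, use $\|X-\check X\|\le\|P_\perp X\|$. ∎

This covers every Lipschitz $f$ whose derivative has bounded variation, including soft thresholding and eigenvalue clipping. If $f$ is convex and vanishes on $(-\infty,0]$, the constant is exactly its Lipschitz constant.

In the spectral norm we can describe all admissible functions, both for the compression and for the completion. For $f:\mathbb R\to\mathbb R$, let $\kappa_2(f),\kappa_3(f)\in[0,\infty]$ be the least constants such that, for all $n$, $X$ and $Q$,
$$\|f(X)-f(\hat X)\|_\infty\le\kappa_2(f)\|P_\perp X\|_\infty,\qquad\|f(X)-f(\check X)\|_\infty\le\kappa_3(f)\|P_\perp X\|_\infty.$$
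For $\nu\in\{2,3\}$, put $\psi_\nu(x)=\operatorname{sign}(x)|x|^\nu$ and
$$[f]_\nu:=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|\psi_\nu(x)-\psi_\nu(y)|^{1/\nu}}.$$

**Theorem 3.** There is an absolute constant $C$ such that, for every $f:\mathbb R\to\mathbb R$ and $\nu\in\{2,3\}$,
$$\tfrac15[f]_\nu\le\kappa_\nu(f)\le C\,[f]_\nu .$$

*Proof.* We may assume $f(0)=0$. Write $Y=\hat X$ if $\nu=2$, and $Y=\check X$ if $\nu=3$.

**Part One: the upper bound.** If $P_\perp X=0$, then $X=Y$. Otherwise, since $[f]_\nu$ is unchanged when $f(x)$ is replaced by $f(tx)/t$ with $t>0$, we may normalize so that $\|P_\perp X\|_\infty=1$ and $[f]_\nu=1$. Then $|f(x)|\le|x|$, and $f=g\circ\psi_\nu$ with $|g(s)-g(t)|\le|s-t|^{1/\nu}$.

Let $\Pi_0$ be the spectral projection of $X$ for $\{|x|<2\}$. For $j\ge1$, let $\Pi_j$ be that for $\{2^j\le|x|<2^{j+1}\}$. Put $\Pi_{\ge j}=\sum_{i\ge j}\Pi_i$. Define $\Gamma_j$ and $\Gamma_{\ge j}$ in the same way from $Y$. We claim that
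$$\|\Pi_{\ge j}(X-Y)\Gamma_{\ge j}\|_\infty\le\delta_j:=2\cdot2^{-(\nu-1)j}. \tag{13}$$
For $j=0$ this follows from $X-\hat X=P_\perp X+PXP_\perp$ and $X-\check X=P_\perp XP_\perp$. For $j\ge1$ we have $\|\Pi_{\ge j}P_\perp\|_\infty\le2^{-j}\|XP_\perp\|_\infty=2^{-j}$, and there are two cases.

- If $\nu=2$, then $\Gamma_{\ge j}=P\Gamma_{\ge j}$ and $(X-Y)P=P_\perp XP$. The left side of (13) is thus at most $2^{-j}$.
- If $\nu=3$, then $\|YP_\perp\|_\infty=\|PXP_\perp\|_\infty\le1$, so also $\|P_\perp\Gamma_{\ge j}\|_\infty\le2^{-j}$. Since $X-Y=P_\perp XP_\perp$, the left side is at most $4^{-j}$.

This proves (13).

If $K=\Pi\Gamma$, where $\Pi$ and $\Gamma$ are spectral projections of $X$ and $Y$, then
$$XK-KY=\Pi(X-Y)\Gamma,\qquad\Delta(K):=f(X)K-Kf(Y)=\Pi\big(f(X)-f(Y)\big)\Gamma.$$
We split $f(X)-f(Y)=\sum_{i,j}\Delta(\Pi_i\Gamma_j)$ according to the size of $|i-j|$.

*Terms with $|i-j|\ge2$.* Let $K=\Pi_i\Gamma_{\ge i+2}$. Then
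$$\|XK\|_\infty\le2^{i+1}\|K\|_\infty\le\tfrac12\|KY\|_\infty .$$
Together with (13), this gives $\|KY\|_\infty\le2\delta_i$ and $\|XK\|_\infty\le\delta_i$. Since $|f(x)|\le|x|$,
$$\|\Delta(K)\|_\infty\le\|XK\|_\infty+\|KY\|_\infty\le3\delta_i.$$
The same argument applies to $\Pi_{\ge j+2}\Gamma_j$. All these terms together contribute at most $6\sum_i\delta_i\le24$.

*Terms with $|i-j|\le1$.* For a fixed value of $i-j$, the terms have mutually orthogonal ranges and mutually orthogonal row spaces. Their sum has the norm of its largest term. It therefore suffices to bound each term by an absolute constant.

Put $m=\min\{i,j\}$. All eigenvalues involved have modulus below $2^{m+2}$, so if $m=0$ the term has norm at most $8$. If $m\ge1$, split $\Pi_i$ and $\Gamma_j$ by the sign of the eigenvalues, and let $K$ be one of the four resulting products.

Suppose that the signs are opposite and $K\neq0$. For leading left and right singular vectors $u,v$ of $K$,
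$$\delta_m\ge|u^\top(XK-KY)v|=\|K\|_\infty\,|u^\top Xu-v^\top Yv|\ge2^{m+1}\|K\|_\infty.$$
Hence $\|\Delta(K)\|_\infty\le2^{m+3}\|K\|_\infty\le4\delta_m\le4$.

Suppose that the signs agree. Then
$$\psi_\nu(X)K-K\psi_\nu(Y)=\pm\sum_{s=0}^{\nu-1}X^s(XK-KY)Y^{\nu-1-s},$$
which has spectral norm at most $\nu\,2^{(m+2)(\nu-1)}\delta_m\le96$. Lemma 3, applied to $g$, $\psi_\nu(X)$ and $\psi_\nu(Y)$, now bounds $\|\Delta(K)\|_\infty$ by an absolute constant. This proves the upper bound.

**Part Two: the lower bound.** Let $\kappa=\kappa_\nu(f)$ be finite, and take $n=2$ and $Q=e_1$. The matrices $X=\operatorname{diag}(0,t)$ show that $|f(t)|\le\kappa|t|$.

Fix $x\ne y$ and put $h=|\psi_\nu(x)-\psi_\nu(y)|^{1/\nu}$. If $\max\{|x|,|y|\}\le2h$, then $|f(x)-f(y)|\le4\kappa h$. This includes all pairs with $xy\le0$. Replacing $f(t)$ by $f(-t)$ if necessary, we may therefore assume $0<y<x$ and $h<x/2$.

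We construct $X$ with $\|P_\perp X\|_\infty\le\sqrt2\,h$ such that $X$ has eigenvalues $x,x'$ and $Y$ has eigenvalues $y,y'$, where $|x'|,|y'|\le h$. This suffices, because then
$$|f(x)-f(y)|\le\big|\operatorname{Tr}\big(f(X)-f(Y)\big)\big|+|f(x')|+|f(y')|\le(2\sqrt2+2)\kappa h\le5\kappa h.$$

For $\nu=2$, take $X=\begin{bmatrix}y&b\\b&0\end{bmatrix}$ with $b=\sqrt{x(x-y)}$. Here $x'=y-x$ and $y'=0$, and $x-y\le b\le h$.

For $\nu=3$, put $\theta=y(x-y)/h^2$ and take
$$X=\begin{bmatrix}y-h^2/y&h\\h&c\end{bmatrix},\qquad c=x-y+\frac{y\theta}{1+\theta}.$$
The matrix $Y$ is obtained by setting $c$ to zero, and has eigenvalues $y$ and $y'=-h^2/y$. Since $x-X_{11}=(1+\theta)h^2/y$ and $x-c=y/(1+\theta)$, the number $x$ is an eigenvalue of $X$. By the trace, the other is $x'=y\theta/(1+\theta)-h^2/y$. From $h^3=(x-y)(x^2+xy+y^2)$ we get $x-y\le h/4$ and $y\theta\le h/3$, and hence $y>h$. It follows that $|x'|,|y'|\le h$ and $0\le c\le h$, as required. ∎

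Since $|x-y|\le2|\psi_\nu(x)-\psi_\nu(y)|^{1/\nu}$, every Lipschitz function has $[f]_\nu\le2\operatorname{Lip}(f)$. The two algorithms of [1] return $f(PBP)$ in place of $f(B)=X_+$, where $B=X+\alpha I$ and $f(x)=(x-\alpha)_+$ for some $\alpha\ge0$. Their spectral error is therefore at most $2C\|P_\perp B\|_\infty$.

The completion admits strictly more functions than the compression. For instance, $f(x)=|x^3-1|^{1/3}$ has $[f]_3\le1$ and $[f]_2=\infty$.

## 4 PSD Projection Examples

The first example compares the two methods. The second shows that Theorem 2 is not a consequence of any Lipschitz estimate.

**Example 1.** For the matrix of Counterexample 1 with $\alpha=0$, inequality (6) gives $\|X_+-\check X_+\|_\infty\le1/a$, while the compression has error at least $1$. The gain can thus be arbitrarily large.

The completion does not win on every input. Let $Q=e_1$ and $X=\begin{bmatrix}0&1\\1&-t\end{bmatrix}$ with $t$ large. The compression has spectral error at most $1/t$, whereas the unshifted completion has error at least $1-1/t$. With the shift $\alpha=t$, the completion is exact.

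**Example 2.** For indefinite $X$, the residual in (5) cannot be replaced by any fixed multiple of $\|X-\check X\|$, in either the spectral or the nuclear norm. Let $\Lambda=\operatorname{diag}(\lambda_i)$ be positive definite, let $Q$ span the first block of coordinates, and put
$$X=\begin{bmatrix}0&\Lambda\\\Lambda&tN\end{bmatrix},\qquad N\in\mathbb S_r .$$
With $\alpha=0$, the completion is the value of $X$ at $t=0$. It is nonsingular, with absolute value $\Lambda\oplus\Lambda$. Differentiating $|X|^2=X^2$ at $t=0$ shows that the upper right block of $X_+-\check X_+$ has entries
$$\frac t2\,\frac{\lambda_i}{\lambda_i+\lambda_j}N_{ij}+o(t).$$
Take $N=\begin{bmatrix}0&V\\V^\top&0\end{bmatrix}$ with $V\in\mathbb R^{m\times m}$, and $\Lambda=\Lambda_0\oplus\Lambda_0$ with $\Lambda_0=\operatorname{diag}(s,\dots,s^m)$. As $s\to\infty$, one sub-block of the derivative tends to half the lower triangular part of $V$, with its diagonal halved again. Triangular truncation has norm of order $\log m$ in both norms [19]. The ratio $\|X_+-\check X_+\|/\|X-\check X\|$ is therefore unbounded.

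## 5 Conclusion

Projection onto the PSD cone need not amplify the error of a range finder. Keeping the off-diagonal block that is already contained in $XQ$ gives a low-rank PSD approximation whose error is at most the residual in every unitarily invariant norm. No method using only this data has a smaller constant. In the spectral norm, the functions with a dimension-free bound are exactly the Hölder-$\frac13$ functions of $x^3$ for the completion, and the Hölder-$\frac12$ functions of $x|x|$ for the compression.

We have not determined the corresponding function classes in other norms. The analysis assumes exact arithmetic, and the performance of Algorithm 1 inside a semidefinite programming solver remains to be tested.

## Appendix

**Lemma 2** ([17] for (a); [15, Chapters IV, V and IX] for the rest). The following hold for every unitarily invariant norm.

(a) If $S$ is PSD, then $2\|S^{1/2}ZS^{1/2}\|\le\|SZ+ZS\|$.

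(b) For square matrices $M,N$ of the same size, $\|MN\|^2\le\|M^\top M\|\,\|N^\top N\|$.

(c) If $\Pi,\Pi'$ are orthogonal projections with $\Pi\Pi'=0$, then $\|\Pi H\Pi+\Pi'H\Pi'\|\le\|H\|$.

(d) If $0\preceq M\preceq N$, then $\|M\|\le\|N\|$ and $M^{1/2}\preceq N^{1/2}$.

**Lemma 3** ([18, Section 10]). For each $\beta\in(0,1)$ there is a constant $c_\beta$ with the following property. If $|g(s)-g(t)|\le|s-t|^\beta$ for all real $s,t$, then for all $n$, all $M,N\in\mathbb S_n$ and all $K\in\mathbb R^{n\times n}$ with $\|K\|_\infty\le1$,
$$\|g(M)K-Kg(N)\|_\infty\le c_\beta\|MK-KN\|_\infty^\beta .$$

**Theorem 4** ([2, Theorem 10.5 and Corollary 10.10]). Let $k,l\ge2$ and $k+l\le n$, and let $Q$ be given by Line 1 of Algorithm 1. Then $\mathbb E\|P_\perp(X+\alpha I)\|_\infty$ is at most the right side of (11). If $q=0$, then $\mathbb E\|P_\perp(X+\alpha I)\|_2$ is at most the right side of (12).
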